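# Stochastic Deep Networks without Noise: Sharp Universality and Exact Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that transforms a probability measure by moving its particles cannot split an atom. The universality theorem of de Bie, Peyré and Cuturi overcomes this with a layer of external noise. We show that self-tensorization can replace that layer, except at Dirac inputs, and we compute the distance from an arbitrary continuous measure-to-measure map to the class of noise-free networks. This distance vanishes exactly when the map sends Dirac masses to Dirac masses. For such a map with modulus of continuity $\omega$, tensor order $n$ gives a $W_p$ error of order $\omega(n^{-1/p})$, which is optimal. For vector-valued maps we also remove the error: every continuous function of a measure is computed exactly by one threefold tensorization and seven elementary blocks, whose widths depend only on the input and output dimensions.

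## 1 Introduction

Point clouds, populations and sets of tokens are all modeled by probability measures, and many architectures now process them through interactions between particles. De Bie, Peyré and Cuturi (2018) built such architectures from elementary blocks $T_f$ and self-tensorizations $\theta_n$. Their main result (Theorem 1 there) approximates any continuous map between spaces of measures on compact sets, uniformly in $W_1$, by
$$T_h\circ\Lambda\circ T_g\circ T_f .$$
The layer $\Lambda$ appends an independent uniform random vector, and the hidden widths grow as the error decreases.

We ask what the two building blocks can do without $\Lambda$, and whether the error can then be zero.

### 1.1 Previous works

**Universality without noise.** Furuya, de Hoop and Peyré (2024) approximate continuous functions of a token and a measure by transformers of fixed embedding dimension and unbounded depth. For measure-valued targets, the closest results restrict either the target or the inputs. Lavenant and Savaré (2026) treat Lipschitz targets that never split the atoms of an empirical measure. Furuya, Nelsen and Cole (2026) treat all continuous targets, on families of inputs satisfying a level set condition that excludes every measure with an atom. They also show that push-forward models fail on atomic inputs. These two works allow unbounded supports, which we do not, and use no tensorization. Wang et al. (2026) avoid the obstruction by outputting weights on fixed atoms instead of moving particles.

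**Exact representation.** Kolmogorov (1957) writes any continuous function of $d$ variables as a superposition of $2d+1$ terms. For symmetric functions, Deep Sets need a latent dimension that grows with the number of points (Wagstaff et al., 2022). Syed, Nambiar and Siegel (2026) prove lower bounds for pooling over tuples as well. Theorem 2 of de Bie et al. approximates real-valued functions of a measure by $T_f\circ\theta_n$, with $n$ depending on the error.

**Borrowed tools.** Extracting randomness from the ordering of an i.i.d. sample is an idea of von Neumann (1951) and Elias (1972), of which we need a continuous version. Lemma 2 adapts Kolmogorov's construction in the Baire category form of Kahane (1975), and its dual use follows the viewpoint of Sternfeld (1985). The finite element discretization comes from de Bie et al. A smoothed step sampler like that of Lemma 3 appears in Furuya, Nelsen and Cole (2026).

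### 1.2 Contributions

Our first contribution, Theorem 1, replaces $\Lambda$ by $\theta_n$ in the architecture above and bounds the error for every continuous target at every input. Targets may split atoms, and inputs may be finite point clouds. Corollary 1 shows that Dirac inputs are the only obstruction, computes their exact cost, and gives the optimal dependence on $n$.

Our second contribution, Theorem 2, makes the vector-valued case exact. It uses no noise, positional encoding or reference measure. The depth, width and tensor order are independent of the target and of the number of atoms of the input.

### 1.3 Notations

After rescaling, $\mathcal X\subset[0,1]^q$ is a compact set of diameter $1$, and $\mathcal Y=[0,1]^r$. The space $\mathcal P(\mathcal X)$ of probability measures is compact for the convergence in law. We fix $1\le p<\infty$ and write $W_p$ for the Wasserstein distance. The *dispersion* of a measure is
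$$\sigma(\alpha)=\min_z W_p(\alpha,\delta_z),$$
where $z$ ranges over the ambient Euclidean space. It is $1$-Lipschitz for $W_p$ and vanishes exactly on Dirac masses. The probability simplex in $\mathbb R^M$ is $\Sigma_M$. Unless stated otherwise, $C,c>0$ depend only on $(p,q,r)$ and may change from line to line.

## 2 Noise-Free Architectures

**Definition 1 (Layers).** Given a continuous kernel $f:\mathbb R^d\times\mathbb R^d\to\mathbb R^{d'}$, the *elementary block* $T_f$, of *width* $d'$, sends a compactly supported law $\alpha$ to its push-forward by $x\mapsto\int f(x,x')\,d\alpha(x')$. The *self-tensorization* $\theta_n$ sends $\alpha$ to $\alpha^{\otimes n}$. A *noise-free network* is a finite composition of these layers. Its *order* is the product of its tensorization exponents.

**Remark 1 (Particles).** By induction, a network of order $n$ has the form $\alpha\mapsto S(\cdot,\alpha)_\sharp\alpha^{\otimes n}$, with $S$ continuous on $\mathcal X^n\times\mathcal P(\mathcal X)$. We call $S(\xi,\alpha)$ the *state* of the particle $\xi$. An input atom of mass $m$ therefore produces an output atom of mass at least $m^n$.

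**Definition 2 (Readout).** Let $\mathcal A$ be a compact subset of a Euclidean space. A *readout* is a function on $\mathcal A\times\mathcal P(\mathcal X)$ of the form
$$A(a,\alpha)=\int h(a,R(x',\alpha))\,d\alpha(x').$$
Here $h$ is continuous, and $R(x,\alpha)$ is the state after two elementary blocks of width at most $5(q+1)^2$, with $x$ as its first $q$ coordinates. When $\mathcal A$ is a point, a readout is computed by three blocks.

## 3 Theoretical Analysis

### 3.1 Properties of the Building Blocks

**Reading the input law.** The first proposition is proved in Appendix B.

**Proposition 1.** *Let $G:\mathcal A\times\mathcal P(\mathcal X)\to\mathbb R^r$ be continuous.*

*(a) $G$ is a uniform limit of readouts.*

*(b) Let $\eta>0$, and let $D\subset\mathcal P(\mathcal X)$ be a compact set of finitely supported measures whose atoms have masses at least $\eta$ and mutual distances at least $\eta$. Then $G$ coincides with a readout on $\mathcal A\times D$.*

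**Extracting noise from the input.** The second proposition, proved in Appendix C, turns a sample into an almost uniform number $V$ and a confidence level $\lambda$. Neither function depends on the law of the sample.

**Proposition 2.** *For all integers $n,j\ge1$ there is a continuous map $(\lambda,V):\mathcal X^n\to[0,1]^2$ with the following property. For every $\alpha$, a sample $\xi\sim\alpha^{\otimes n}$ can be coupled with a uniform variable $U$ on $[0,1]$, independent of $\lambda(\xi)$, so that*
$$|V(\xi)-U|\le Cn^{-j}\ \text{ on }\{\lambda(\xi)>0\},\qquad \mathbb P(\lambda(\xi)<1)\le Ce^{-cn\sigma(\alpha)^p}.$$
*Here $C,c$ depend only on $(p,q,j)$.*

### 3.2 Approximation Theorems

**Universality without excitation.** The following theorem keeps the three blocks of de Bie et al. and puts a tensorization in place of their noise layer.

**Theorem 1.** *Let $\mathcal F:\mathcal P(\mathcal X)\to\mathcal P(\mathcal Y)$ be continuous and let $n\ge1$. There are continuous kernels $f,g,h$, the first two of width at most $5(q+1)^2$, such that for every $\alpha\in\mathcal P(\mathcal X)$,*
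$$W_p\big(\mathcal F(\alpha),\,T_h\circ\theta_n\circ T_g\circ T_f(\alpha)\big)\le\min\big\{1,Ce^{-cn\sigma(\alpha)^p}\big\}\,\sigma(\mathcal F(\alpha))+\frac Cn.\tag{1}$$

*Proof.* Take $(\lambda,V)$ from Proposition 2 with $j=\lceil r+p\rceil+1$, and the sampler $\Gamma$ from Lemma 3.

(i) For $\beta\in\mathcal P(\mathcal Y)$, let $z(\beta)$ minimize the strictly convex function $z\mapsto W_p(\beta,\delta_z)+|z|^2/n$ on $\mathcal Y$. By uniqueness and compactness, $z(\cdot)$ is continuous. Also $W_p(\beta,\delta_{z(\beta)})\le\sigma(\beta)+r/n$. Define a continuous function on $[0,1]^2\times\mathcal P(\mathcal X)$ by
$$G(l,v,\alpha)=l\,\Gamma(v,\mathcal F(\alpha))+(1-l)\,z(\mathcal F(\alpha)).$$

(ii) Fix $\alpha$, put $\beta=\mathcal F(\alpha)$, and take $(\xi,U)$ from Proposition 2. The law of $Y=\Gamma(U,\beta)$ is within $C/n$ of $\beta$ in $W_p$, and
$$G(\lambda,V,\alpha)-Y=\lambda\big(\Gamma(V,\beta)-\Gamma(U,\beta)\big)+(1-\lambda)\big(z(\beta)-Y\big).$$
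The first term is bounded by $Cn^{r+p}n^{-j}\le C/n$. Since $\lambda$ and $U$ are independent, the $L^p$ norm of the second is
$$\|1-\lambda\|_p\,\|z(\beta)-Y\|_p\le\mathbb P(\lambda<1)^{1/p}\big(\sigma(\beta)+C/n\big).$$
Thus the law of $G(\lambda(\xi),V(\xi),\alpha)$ satisfies the bound in (1).

(iii) By Proposition 1(a), some readout $\int h_0(a,R(x',\alpha))\,d\alpha(x')$ is uniformly within $1/n$ of $G$. Let $T_g\circ T_f$ produce the state $R$. After $\theta_n$, the particle $\xi=(x_1,\dots,x_n)$ has state $(R(x_i,\alpha))_{i\le n}$, which contains $\xi$. Take as last kernel
$$h_0\big((\lambda(\xi),V(\xi)),\,R(x_1',\alpha)\big),$$
extended continuously to the whole space. Every particle ends within $1/n$ of $G(\lambda(\xi),V(\xi),\alpha)$, which gives (1). ∎

**Optimality.** Let $E_n(\mathcal F)$ be the infimum of $\sup_\alpha W_p(\mathcal F(\alpha),\mathcal N(\alpha))$ over all noise-free networks $\mathcal N$ of order at most $n$, of any depth and width. Set
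$$d(\mathcal F)=\max_{x\in\mathcal X}\sigma(\mathcal F(\delta_x)).$$
A *modulus* is a continuous, concave, nondecreasing function $\omega$ with $\omega(0)=0$. By compactness, every continuous $\mathcal F$ satisfies $W_p(\mathcal F(\alpha),\mathcal F(\alpha'))\le\omega(W_p(\alpha,\alpha'))$ for some modulus.

**Corollary 1.**

*(a) If $\mathcal F$ has modulus $\omega$, then*
$$d(\mathcal F)\le E_n(\mathcal F)\le d(\mathcal F)+C\,\omega(n^{-1/p})+C/n.$$
*Hence the distance from $\mathcal F$ to the noise-free networks is exactly $d(\mathcal F)$. It is zero if and only if $\mathcal F$ sends Dirac masses to Dirac masses.*

*(b) For every modulus with $\omega(1)\le1$, there is a map $\mathcal F$ with modulus $\omega$ and $d(\mathcal F)=0$ such that $E_n(\mathcal F)\ge\omega(n^{-1/p})/64$ for all $n$.*

*(c) On a compact set $K\subset\mathcal P(\mathcal X)$ containing no Dirac mass, every continuous $\mathcal F$ is approximated at order $n$ with error at most $C_K/n$.*

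Since $\omega(n^{-1/p})\ge\omega(1)/n$, the rates in (a) and (b) agree for every nonzero modulus.

*Proof.* (a) The lower bound holds because networks send Dirac masses to Dirac masses. For the upper bound, $\iint|x-x'|^p\,d\alpha\,d\alpha\le(2\sigma(\alpha))^p$, so some $x\in\mathcal X$ has $W_p(\alpha,\delta_x)\le2\sigma(\alpha)$. By concavity,
$$\sigma(\mathcal F(\alpha))\le d(\mathcal F)+\omega(2\sigma(\alpha))\le d(\mathcal F)+\big(1+2n^{1/p}\sigma(\alpha)\big)\,\omega(n^{-1/p}).$$
Insert this in (1) and use that $(1+2t)e^{-ct^p}$ is bounded for $t\ge0$.

(b) Let $\mathcal F(\alpha)$ be uniform on the segment $[0,\omega(\sigma(\alpha))]$ of the first axis. Since $\omega$ is subadditive and $\sigma$ is $1$-Lipschitz, $\mathcal F$ has modulus $\omega$. Clearly $d(\mathcal F)=0$.

Take $x,x'\in\mathcal X$ at distance $1$ and $\alpha=(1-s)\delta_x+s\delta_{x'}$ with $s=1/(2n)$. Then $\sigma(\alpha)\ge s^{1/p}/2\ge n^{-1/p}/4$, so the segment has length $L\ge\omega(n^{-1/p})/4$. By Remark 1, the output of any network of order at most $n$ has an atom of mass at least $(1-s)^n\ge1/2$. Moving half of the uniform law on the segment to a single point costs at least $L/16$ in $W_1$, and $W_p\ge W_1$.

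(c) The function $\sigma$ has a positive minimum on $K$, and $\sigma(\mathcal F(\alpha))\le\sqrt r$. Apply (1). ∎

**Remark 2 (One coin flip).** Appending one independent fair bit to the input produces a compact family of laws with no Dirac mass. By (c), this restores universality for all continuous targets and all inputs.

**Remark 3 (Fully connected kernels).** States stay in compact sets and depend continuously on the kernels. As in de Bie et al., the kernels of Theorem 1 can therefore be replaced by multilayer perceptrons, with an arbitrarily small additional error.

**Exact representation.** For vector-valued targets, order three is enough to reach zero error. The proof is in Appendix D.

**Theorem 2.** *For every continuous $F:\mathcal P(\mathcal X)\to\mathbb R^r$ there are continuous kernels $f_1,\dots,f_7$, of width at most $250((q+1)^2+r)$, such that*
$$T_{f_7}\circ\cdots\circ T_{f_1}\circ\theta_3(\alpha)=\delta_{F(\alpha)}\qquad\text{for every }\alpha\in\mathcal P(\mathcal X).$$

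On a cloud of $N$ points this is a finite computation on $N^3$ triples, with the same kernels for all $N$.

The difficulty is to sum infinitely many corrections with bounded width. We sort the triples into groups according to a scale defined by their first two entries. Each group uses its third entries to compute one correction. Groups may be empty or arbitrarily light, so the size of each correction is adapted to the mass of its group. If all groups beyond some scale are empty, the input is a well-separated finite cloud and Proposition 1(b) applies.

## Conclusion

Once self-tensorization is available, the noise layer is needed only at Dirac inputs, and continuous vector-valued functions of a measure can be computed exactly with bounded depth, width and order. These results concern expressiveness. We do not bound the number of weights needed to implement the kernels, and order $n$ turns $N$ particles into $N^n$. We do not know whether the order three in Theorem 2 can be lowered.

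# Supplementary

## A Useful Results

**Factorization.** We say that a map $S$ *determines* a map $k$ if $S(u)=S(u')$ implies $k(u)=k(u')$.

**Lemma 1.** *Let particles $\xi\sim\alpha^{\otimes n}$ have a continuous state $S(\xi,\alpha)$. Let $k(\xi,\xi',\alpha)\in\mathbb R^d$ be continuous on $\mathcal X^n\times\mathcal X^n\times\mathcal P(\mathcal X)$ and determined by $(S(\xi,\alpha),S(\xi',\alpha))$. Then one elementary block can append $\int k(\xi,\xi',\alpha)\,d\alpha^{\otimes n}(\xi')$ to the state, or output this integral alone.*

*Proof.* A continuous map from a compact space onto a Hausdorff space is a quotient map. So $k$ is a continuous function of the pair of states, defined on a compact set. Extend it by Tietze's theorem. To keep the old state, add the first argument of the kernel to its output. ∎

**Additive codes.** For $m\in[0,1]^M$, let $\kappa(m)$ be the number of nonzero coordinates of $m$.

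**Lemma 2.** *Let $\mathcal E$ be a finite set. There are continuous functions $\psi_{e,j}:[0,1]\to\mathbb R$ such that the codes*
$$Z_e(m)=\sum_{j=1}^Mm_j\psi_{e,j}(m_j),\qquad e\in\mathcal E,$$
*have the following property. For every compact $D\subset[0,1]^M$, Banach space $B$, $H\in C(D;B)$ and $\varepsilon>0$, there are continuous $h_e:\mathbb R\to B$ with $\|h_e\|_\infty\le\|H\|_\infty$ such that, for each $m\in D$,*
$$\|h_e(Z_e(m))-H(m)\|\le\varepsilon\quad\text{for all but at most }\kappa(m)\text{ indices }e.$$

*Proof.* For each level $\ell\ge1$ and each $e$, remove from $[0,1]$ finitely many open gaps with disjoint closures in $(0,1)$. Do this so that all gaps and all remaining closed intervals have length at most $1/\ell$, and so that gaps of the same level belonging to different $e$ are disjoint. An *$(e,\ell)$-box* is a product of $M$ remaining intervals.

Consider the Banach space of continuous families $(\psi_{e,j})$ vanishing at $0$. Let $O_L$ be the set of families such that, for some $\ell\ge L$, each $Z_e$ sends distinct $(e,\ell)$-boxes to disjoint sets. By compactness, $O_L$ is open.

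To see that it is dense, first approximate a given family by one vanishing on some $[0,\tau]$. Replace $\Psi(t)=t\psi_{e,j}(t)$ by the continuous function $\Psi'$ that is constant on each remaining interval, equal there to the value of $\Psi$ at the left endpoint, and affine on the gaps. As $\ell\to\infty$, $\Psi'\to\Psi$ uniformly, and eventually both vanish on $[0,\tau/2]$. So $\Psi'(t)/t\to\psi_{e,j}(t)$ uniformly. Fix a large $\ell$ and slightly perturb all the constants, except the zero on each first interval, to make them linearly independent over $\mathbb Q$. Then $Z_e$ is constant on each box, with distinct values on distinct boxes.

By Baire's theorem, some family lies in every $O_L$. Given $H$ and $\varepsilon$, choose a level at which the boxes are separated and $H$ oscillates by at most $\varepsilon$ on each box. For a box meeting $D$, let $h_e$ be constant on its image, equal to a value of $H$ in that box. These images are disjoint compact intervals, so we can extend $h_e$ affinely between them and by constants outside. If no box meets $D$, take $h_e=0$.

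The inequality can fail for $e$ only if some coordinate of $m$ lies in a gap of $e$. Such a coordinate is nonzero, and it lies in a gap for only one $e$. ∎

**Sampling.**

**Lemma 3.** *For each $n$ there is a continuous $\Gamma:[0,1]\times\mathcal P(\mathcal Y)\to\mathcal Y$, which is $Cn^{r+p}$-Lipschitz in its first variable, such that $W_p(\Gamma(\cdot,\beta)_\sharp\mathrm{Leb},\beta)\le2\sqrt r/n$ for every $\beta$.*

*Proof.* Let $y_1,\dots,y_M$, with $M=(n+1)^r$, be the grid of mesh $1/n$. Let $b_i(\beta)$ be the integral against $\beta$ of the multilinear hat function at $y_i$. Then $W_p(\beta,\sum_i b_i\delta_{y_i})\le\sqrt r/n$.

Cut $[0,1)$ into consecutive intervals of lengths $b_i(\beta)$, and let $\Gamma_0(\cdot,\beta)$ be the $1$-periodic function equal to $y_i$ on the $i$-th one. It depends continuously on $\beta$ in $L^1(0,1)$. Put
$$\Gamma(v,\beta)=\frac1\tau\int_v^{v+\tau}\Gamma_0(u,\beta)\,du,\qquad\tau=\frac{n^{-p}}M.$$
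This map is jointly continuous and $\sqrt r/\tau$-Lipschitz in $v$. It differs from $\Gamma_0$ by at most $\sqrt r$, and only on a set of measure at most $M\tau=n^{-p}$. ∎

## B Proof of Proposition 1

**Two encoding blocks.** Triangulate $\mathbb R^q$ by the simplices with vertices
$$v,\quad v+\delta e_{\pi(1)},\quad v+\delta e_{\pi(1)}+\delta e_{\pi(2)},\quad\dots,\quad v+\delta(1,\dots,1),$$
where $v\in\delta\mathbb Z^q$ and $\pi$ is a permutation. They have diameter $\Delta=\delta\sqrt q$. Color each vertex by the sum of its integer coordinates modulo $q+1$. The vertices of a simplex then have different colors.

Let $\phi_1,\dots,\phi_M$ be the piecewise affine hat functions that do not vanish identically on $\mathcal X$, with vertices $v_i$. On $\mathcal X$ we have $\sum_i\phi_i=1$ and $\sum_i\phi_i(x)v_i=x$, and at most one $\phi_i$ of each color is nonzero at a given point. Put $m_i(\alpha)=\int\phi_i\,d\alpha$. Take the codes $Z_{i,s}$ of Lemma 2, indexed by $1\le i\le M$ and $1\le s\le Q:=4(q+1)$.

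For each color, with $i$ ranging over that color, the first block appends $\sum_i\phi_i(x)m_i$, using the kernel $\sum_i\phi_i(x)\phi_i(x')$. The state of $x'$ now determines $m_j$ whenever $\phi_j(x')>0$. By Lemma 1, a second block can use the kernels
$$\sum_i\phi_i(x)\sum_{j=1}^M\phi_j(x')\,\psi_{(i,s),j}(m_j)$$
to append $\sum_i\phi_i(x)Z_{i,s}(m)$ for each color and each $s$. The width is $q+(q+1)(1+Q)\le5(q+1)^2$.

The new state of $x'$ determines $m_i$ and $Z_{i,s}(m)$ whenever $\phi_i(x')>0$. By the same factorization argument, for any continuous $h_{i,s}$ the function
$$\sum_{i,s}m_i\,h_{i,s}(a,m_i,Z_{i,s}(m))=\int\sum_{i,s}\phi_i(x')\,h_{i,s}(a,m_i,Z_{i,s}(m))\,d\alpha(x')\tag{2}$$
is a readout. Put $c_\tau(t)=\min(1,t/\tau)$. Since $c_\tau(t)/t$ extends continuously to $0$, the factor $m_i$ in (2) may be replaced by $c_\tau(m_i)$.

**Proof of (a).** We first show that the real-valued functions (2) with no parameter $a$ form a dense subspace of $C(\Sigma_M)$. Let a finite signed measure $\nu$ annihilate them. Letting $\tau\to0$ gives $\int\mathbf 1_{m_i>0}\,h(Z_{i,s}(m))\,d\nu=0$ for every continuous $h$.

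Let $H\in C(\Sigma_M)$ with $|H|\le1$. Lemma 2 provides $h_{i,s}$ such that
$$\Big|\sum_{i:\,m_i>0}\sum_sh_{i,s}(Z_{i,s}(m))-Q\kappa(m)H(m)\Big|\le(Q\varepsilon+2)\,\kappa(m).$$
Integrate against $\nu$, let $\varepsilon\to0$, and take the supremum over $H$. This gives $Q\|\kappa\nu\|\le2\|\kappa\nu\|$ in total variation. As $Q>2$ and $\kappa\ge1$ on $\Sigma_M$, we get $\nu=0$. Density follows from the Hahn–Banach theorem.

Using a partition of unity in $a$, the functions (2) are then dense in $C(\mathcal A\times\Sigma_M;\mathbb R^r)$. Choose $x_i\in\mathcal X$ with $\phi_i(x_i)>0$, so that $W_p(\alpha,\sum_im_i(\alpha)\delta_{x_i})\le2\Delta$. Since $G$ is uniformly continuous, it suffices to take $\delta$ small and to approximate $(a,m)\mapsto G(a,\sum_im_i\delta_{x_i})$.

**Proof of (b).** Take $\Delta<\eta/3$ and $\alpha\in D$. The vertices charged by one atom are within $\Delta$ of each other. Vertices charged by different atoms are at distance at least $\eta-2\Delta>\Delta$. So $m(\alpha)$ determines these clusters, and the total mass and barycenter of a cluster give its atom. Hence $m$ is a homeomorphism of $D$ onto $m(D)$, and $G(\cdot,\alpha)=\tilde G(m(\alpha))$ for a continuous $\tilde G:m(D)\to B:=C(\mathcal A;\mathbb R^r)$.

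Let $\tau=\eta/(q+1)$ and $\Omega(m)=\sum_ic_\tau(m_i)$. Each atom charges at most $q+1$ vertices, one of them with mass at least $\tau$. So $\Omega\ge1$ and $\kappa\le(q+1)\Omega$ on $m(D)$. For bounded continuous $h_{i,s}:\mathbb R\to B$, define the weighted average
$$(Lh)(m)=\frac1{Q\,\Omega(m)}\sum_{i,s}c_\tau(m_i)\,h_{i,s}(Z_{i,s}(m)).$$
For nonzero $H\in C(m(D);B)$, Lemma 2 with $\varepsilon=\|H\|/4$ gives $h$ with $\|h_{i,s}\|\le\|H\|$ and
$$\|Lh-H\|\le\frac{\|H\|}4+2\|H\|\sup_{m(D)}\frac{\kappa}{Q\Omega}\le\frac34\|H\|.$$
Applying this to successive residuals and summing the uniformly convergent series shows that $L$ is onto $C(m(D);B)$. Solve $Lh=\tilde G/(Q\Omega)$. Then $\tilde G=\sum_{i,s}c_\tau(m_i)h_{i,s}(Z_{i,s}(m))$ on $m(D)$, which has the form (2). ∎

## C Proof of Proposition 2

Let $b=\lfloor n/q\rfloor$. If $b<4j$, take $\lambda=V=0$ and enlarge $C$, using $\sigma\le1$. Assume now that $b\ge4j$. Put $\varrho=1/(2n)$ and $\delta=\varrho^{b+1}$, and define $u(y)=\sum_{i=1}^b\varrho^iy_i$ on $[0,1]^b$.

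**Anti-concentration.** Fix $y$, and let $I,J$ be sets of indices with $|y_i-y_{i'}|>1/n$ for all $i\in I$ and $i'\in J$. We claim that for a uniform permutation $\pi$ and any closed interval $T$ of length $\delta$,
$$\mathbb P\big(u(y_\pi)\in T\big)\le\binom{|I|+|J|}{|J|}^{-1}.\tag{3}$$

Reveal $\pi(1),\pi(2),\dots$ in turn. Given the first $i-1$ draws, the event confines $y_{\pi(i)}$ to an interval of length
$$\varrho^{-i}\Big(\delta+\sum_{i<l\le b}\varrho^l\Big)\le\frac{\varrho}{1-\varrho}\le\frac1n.$$
So the next draw must avoid all of $I$, or must avoid all of $J$, and the past determines which.

We show by backward induction that, when $k$ indices of $I$, $l$ indices of $J$ and $m$ others remain, the conditional probability of the event is at most $\binom{k+l}l^{-1}$. This is trivial if $kl=0$. Otherwise, if for instance $J$ must be avoided, the probability is at most
$$\frac1{k+l+m}\left[m\binom{k+l}l^{-1}+k\binom{k-1+l}l^{-1}\right]=\binom{k+l}l^{-1}.$$
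This proves (3).

Let $g(y)=y_{(b-j+1)}-y_{(j)}$, where $y_{(1)}\le\dots\le y_{(b)}$ are the ordered entries. If $g(y)>2/n$, then either the $j$ largest or the $j$ smallest entries are farther than $1/n$ from $y_{(\lceil b/2\rceil)}$. So (3) applies with $|J|=j$ and $|I|\ge b/2$, and its right-hand side is at most $j!(2/b)^j\le Cn^{-j}$.

**The extractor.** Split the first $qb$ entries of $\xi\in\mathcal X^n$ into $q$ batches of size $b$. Let $y^k\in[0,1]^b$ list the $k$-th coordinates of the points in batch $k$. Let $\pi$ now permute each batch independently and uniformly. Choose a continuous nondecreasing $H$ equal to $0$ on $(-\infty,-\delta/2]$ and to $1$ on $[\delta/2,\infty)$. Define
$$Z(\xi)=\sum_{k=1}^qu(y^k),\qquad V(\xi)=\mathbb E_\pi H\big(Z(\xi)-Z(\xi_\pi)\big),\qquad\lambda(\xi)=\min\Big\{1,\big(n\max_kg(y^k)-2\big)_+\Big\}.$$
These functions are continuous, and $\lambda$ is invariant under $\pi$.

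Write $\xi=\xi^0_\pi$ with $\xi^0\sim\alpha^{\otimes n}$ independent of $\pi$, and condition on $\xi^0$. Let $\nu$ be the conditional law of $Z=Z(\xi)$. With $\zeta$ an independent uniform variable, put
$$U=\nu((-\infty,Z))+\zeta\,\nu(\{Z\}).$$
Then $U$ is uniform conditionally on $\xi^0$, hence independent of $\lambda(\xi)=\lambda(\xi^0)$. Both $U$ and $V(\xi)$ lie between $\nu((-\infty,Z-\delta/2))$ and $\nu((-\infty,Z+\delta/2])$.

If $\lambda>0$, some batch has $g>2/n$. Conditioning on the permutations of the other batches and applying (3), we see that $\nu$ gives mass at most $Cn^{-j}$ to every interval of length $\delta$. Therefore $|V-U|\le Cn^{-j}$.

**The confidence level.** For independent $x,x'\sim\alpha$ we have $\mathbb E|x-x'|^p\ge\sigma(\alpha)^p$. So some coordinate $k$ satisfies $\mathbb E|x^k-x'^k|^p\ge q^{-p-1}\sigma(\alpha)^p$, and
$$t:=\mathbb P\big(|x^k-x'^k|\ge3/n\big)\ge q^{-p-1}\sigma(\alpha)^p-3/n.$$
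Form $\lfloor b/2\rfloor$ fixed disjoint pairs in batch $k$, and let $N$ count those whose entries in $y^k$ differ by at least $3/n$. If $\lambda<1$, then $g(y^k)<3/n$. Each counted pair must then contain one of the $j-1$ smallest or $j-1$ largest entries, so $N\le2j-2$. Thus
$$\mathbb P(\lambda<1)\le4^j\,\mathbb E\,2^{-N}=4^j(1-t/2)^{\lfloor b/2\rfloor}\le Ce^{-cn\sigma(\alpha)^p}.\qquad∎$$

## D Proof of Theorem 2

Particles are now triples $\xi=(x_1,x_2,x_3)\sim\alpha^{\otimes3}$.

**Groups.** Give each triple the continuous label
$$s(\xi,\alpha)=\int\big(|x_1-x_2|-|x_1-x|\big)_+\,d\alpha(x)\in[0,1].$$
For $\ell\ge0$, let $\chi_\ell$ be the hat function on $[0,1]$ that equals $1$ at $2^{-\ell}$ and vanishes outside $(2^{-\ell-1},2^{-\ell+1})$. These functions sum to $1$ on $(0,1]$. At each point, at most one of even index and one of odd index are nonzero. Set $\gamma_0=1$ and $\gamma_k=\chi_{k-1}(s)$ for $k\ge1$, and define
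$$w_k(\alpha)=\int\gamma_k(\xi,\alpha)\,d\alpha^{\otimes3}(\xi),\qquad\rho_k(\alpha)=\sum_{i>k}2^{-i}w_i(\alpha)^2\le2^{-k}.$$
These functions are continuous, so $D_k=\{\rho_k=0\}$ is compact.

Let $\alpha\in D_k$. Then $s$ takes no value in $(0,2^{-k}]$ on $(\operatorname{supp}\alpha)^3$. For distinct $x_1,x_2$ in the support we have $s>0$, because the integrand is positive near $x_1$. Hence $|x_1-x_2|\ge s>2^{-k}$, and the support is finite. If it has at least two points, take $x_2$ to be a nearest neighbor of $x_1$. Then $s=|x_1-x_2|\,\alpha(\{x_1\})$, so $\alpha(\{x_1\})>2^{-k}$. By Proposition 1(b), there is a readout $B_k$ with
$$B_k=F\quad\text{on }D_k.$$

**A telescoping identity.** By Proposition 1(a), choose readouts $A_\ell$ with $\|A_\ell-F\|_\infty\le2^{-\ell}$. Put
$$F_0=F,\qquad F_t=\sum_{\ell\ge0}\chi_\ell(t)A_\ell\quad(0<t\le1).$$
Then $\|F_t-F\|_\infty\le t$. On $[2^{-\ell-1},2^{-\ell}]$, the slope of $t\mapsto F_t$ is at most $2^{\ell+1}(2^{-\ell}+2^{-\ell-1})=3$. So $\|F_t-F_{t'}\|_\infty\le3|t-t'|$ on $[0,1]$.

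For $k\ge1$, define
$$\Delta_k(\alpha)=\frac{F_{\rho_k(\alpha)}(\alpha)-F_{\rho_{k-1}(\alpha)}(\alpha)}{w_k(\alpha)}\quad\text{if }w_k(\alpha)>0,$$
and $\Delta_k(\alpha)=0$ otherwise. Since $\rho_{k-1}-\rho_k=2^{-k}w_k^2$, we have $|\Delta_k|\le3\cdot2^{-k}w_k$. So $\Delta_k$ is continuous, including where $w_k=0$, and
$$\Phi(\xi,\alpha)=F_{\rho_0(\alpha)}(\alpha)+\sum_{k\ge1}\gamma_k(\xi,\alpha)\,\Delta_k(\alpha)$$
is continuous by uniform convergence. If $w_k=0$, then $\rho_k=\rho_{k-1}$. Since $\rho_k\to0$, we obtain
$$\int\Phi(\xi,\alpha)\,d\alpha^{\otimes3}(\xi)=F_{\rho_0}(\alpha)+\sum_{k\ge1}\big(F_{\rho_k}(\alpha)-F_{\rho_{k-1}}(\alpha)\big)=F(\alpha).\tag{4}$$
It remains to build six blocks after which the state determines $\Phi$. Each of them appends coordinates, by Lemma 1.

**Blocks 1 to 3.** The first block appends $s$. Divide the indices $k$ into three classes: zero, odd, and positive even. In each class, at most one $\gamma_k(\xi,\alpha)$ is nonzero. For each class, with $k$ ranging over it, the second and third blocks use respectively the kernels
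$$\sum_k2^{-k}\gamma_k(\xi,\alpha)\gamma_k(\xi',\alpha),\qquad\sum_k2^{-k}\gamma_k(\xi,\alpha)\sum_{i>k}2^{-i}\gamma_i(\xi',\alpha)\,w_i(\alpha).$$
Both converge uniformly.

The first kernel is determined by the two labels, and its integral is $\sum_k2^{-k}\gamma_kw_k$. After the second block, a state therefore determines $w_k$ whenever $\gamma_k>0$. So the second kernel is determined by the two states, and its integral is $\sum_k2^{-k}\gamma_k\rho_k$.

After three blocks, the state determines all the $\gamma_k$. For each $k$ with $\gamma_k>0$, it also determines $w_k$, $\rho_k$ and, if $k\ge1$, $\rho_{k-1}=\rho_k+2^{-k}w_k^2$.

**Blocks 4 to 6.** Consider the following countable family of *jobs* $\iota$. Each consists of a readout $A^\iota$ and a continuous gate $g_\iota(\xi,\alpha)\in[0,1]$.

| Indices | Readout $A^\iota$ | Gate $g_\iota$ |
|---|---|---|
| $k\ge0$ | $B_k$ | $\gamma_kw_k$ |
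| $k\ge0,\ \ell\ge0$ | $A_\ell$ | $\gamma_kw_k\,\chi_\ell(\rho_k)$ |
| $k\ge1,\ \ell\ge0$ | $A_\ell$ | $\gamma_kw_k\,\chi_\ell(\rho_{k-1})$ |

A job is *active* at $(\xi,\alpha)$ if $g_\iota(\xi,\alpha)>0$. The mean $\bar g_\iota(\alpha)=\int g_\iota\,d\alpha^{\otimes3}$ is obtained by replacing $\gamma_k$ with $w_k$ in the table. The state determines every gate. For each active job it also determines $\bar g_\iota$, which is then positive.

Sort the jobs into at most $15$ *slots*, according to the class of $k$, the row of the table and, in the last two rows, the parity of $\ell$. At any $(\xi,\alpha)$, each slot has at most one active job.

Each $A^\iota$ is computed by three blocks. Denote their states by $R^\iota_0(x,\alpha)=x$ and
$$R^\iota_{t+1}(x,\alpha)=\int f^\iota_t\big(R^\iota_t(x,\alpha),R^\iota_t(x',\alpha)\big)\,d\alpha(x'),\qquad t=0,1,2,$$
so that $R^\iota_3=A^\iota(\alpha)$. Pad with zeros to the common width $d_0=\max\{5(q+1)^2,r\}$. Let $M_\iota$ bound the three integrands on $\mathcal X^2\times\mathcal P(\mathcal X)$, and choose $\varepsilon_\iota>0$ with $\sum_\iota\varepsilon_\iota M_\iota<\infty$.

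We claim that after block $3+t$, the state determines $R^\iota_t(x_3,\alpha)$ for every active job. This holds for $t=0$, because the state contains $\xi$. Assuming it for some $t\le2$, use for each slot the kernel
$$\sum_{\iota\in\text{slot}}\varepsilon_\iota\,g_\iota(\xi,\alpha)\,g_\iota(\xi',\alpha)\,f^\iota_t\big(R^\iota_t(x_3,\alpha),R^\iota_t(x_3',\alpha)\big).$$
It is continuous by uniform convergence. It is determined by the two states, since a term is nonzero only when its job is active for both particles. The gates do not depend on the third entry of a triple, so by Fubini's theorem the integral of this kernel is
$$\sum_{\iota\in\text{slot}}\varepsilon_\iota\,g_\iota(\xi,\alpha)\,\bar g_\iota(\alpha)\,R^\iota_{t+1}(x_3,\alpha).$$
Only the active job contributes. Its index and its positive coefficient are determined by the state, which proves the claim for $t+1$.

**Block 7.** After six blocks, the state determines $A^\iota(\alpha)$ for every active job. Suppose that $\gamma_kw_k>0$, which always holds for $k=0$.

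- If $\rho_k=0$, then $\alpha\in D_k$, and the first row of the table gives $F_{\rho_k}(\alpha)=B_k(\alpha)$.
- If $\rho_k>0$, the second row gives $F_{\rho_k}(\alpha)=\sum_\ell\chi_\ell(\rho_k)A_\ell(\alpha)$.
- If $k\ge1$, then $\rho_{k-1}\ge2^{-k}w_k^2>0$, and the third row gives $F_{\rho_{k-1}}(\alpha)$.

If $\gamma_kw_k=0$, then $\gamma_k\Delta_k=0$. The state therefore determines $\Phi$. By Lemma 1 and (4), a seventh block with kernel $\Phi(\xi',\alpha)$ sends every particle to $F(\alpha)$. The largest width used is at most $3q+7+45d_0\le250((q+1)^2+r)$. ∎
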